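# Covering Gets Harder with Every Step in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reward-free algorithm of Wagenmaker et al. (2022b) rests on a routine that *covers* step $h$ of a $d$-dimensional linear MDP: it collects data until no policy meets a feature of leverage above $\gamma^2$ with probability more than $\epsilon$. The routine uses $\widetilde O((d/\gamma^2+d^4h^3)/\epsilon)$ episodes, and the tabular case suggests that the first term should suffice. We show that it does not. For constant $\gamma$, every fixed $h$, and $\mathrm{poly}(d)\le A\le e^{\sqrt d}$ actions, the minimax cost of covering is
$$\widetilde\Theta\big(d\,(\log A)^{1-2^{1-h}}/\epsilon\big).$$
When $A$ is unrestricted, depth $O(\log\log d)$ already forces $\Omega(d^2h/\epsilon)$ episodes, even to visit a known goal state once. An efficient algorithm matches this up to powers of $h$, so the exponent $4$ can be lowered to $2$ and no further. The same techniques give the optimal cost of collecting well-conditioned covariates.

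## 1 Introduction

An agent must reach a part of its environment before it can learn anything about it. Wagenmaker et al. (2022b) isolate this problem for linear MDPs with their procedure CoverTraj. Its cost has two terms. The first, $d/(\gamma^2\epsilon)$, is needed even when the dynamics are known, and they support it with a tabular example. The second, $d^4h^3/\epsilon$, comes from the regret minimizer used for navigation. How much of the second term is real?

Existing lower bounds do not answer this question. They concern telling apart policies of nearly equal value, in MDPs where reward is easy to find.

We show that ***the cost of navigation grows with each step of depth***, and we determine how. With $e^{\sqrt d}$ actions, visiting a goal at step $2,3,4,5,\dots$ takes
$$d,\quad d^{5/4},\quad d^{11/8},\quad d^{23/16},\quad\dots$$
episodes, up to logarithmic factors, even when some policy reaches it with certainty. With unrestricted actions, the cost reaches $d^2$ after $O(\log\log d)$ steps.

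The lower bounds use a chain of locks. Random guessing passes each lock at some rate, and we tune this rate so that guessing and learning the key cost the same. Each lock then multiplies the number of attempts needed at the lock before it. The main difficulty in matching this recursion is that the goal of a covering algorithm changes with the data, while the budget is too small for a union bound over goals.

## 2 Related Work

**Sample Collection.** Tarbouriech et al. (2021) and Al-Marjani et al. (2023) study how to meet prescribed visit counts in tabular MDPs. Closest to our work is CoverTraj, which builds on the first-order regret bound of Wagenmaker et al. (2022a). We take from it the use of dyadic scales and of goals generated by the data. It has since served as a warm-up phase in Sherman et al. (2023) and Liu et al. (2023). Wagenmaker and Jamieson (2022) obtain instance-dependent leading terms for experiment design, with polynomial additive terms. We know of no earlier bound showing that covering a linear MDP costs polynomially more than the tabular rate.

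**Lower Bounds with Linear Features.** Wagenmaker et al. (2022b) prove an $\Omega(d^2H^2/\epsilon^2)$ bound for policy identification. Zhou et al. (2021) prove an $\Omega(d\sqrt{H^3K})$ regret bound, which He et al. (2023) match up to logarithms and an additive $d^7H^8$. Our locks use nearly orthogonal features, as do Du et al. (2020) and Weisz et al. (2021) under weaker linearity assumptions. Their analysis uses soft covering (Wyner, 1975; Han and Verdú, 1993).

**Algorithmic Ingredients.** Running an online learner at every state is due to Even-Dar et al. (2009), and Agarwal et al. (2020) combine it with policy covers. The estimator in Appendix C is of the type used by Neu and Olkhovskaya (2020). Down-weighting samples of high leverage appears in He et al. (2023) and the work they build on. Lemma A.1 is a version of the matrix inequality with evolving normalization of Goranci et al. (2026).

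## 3 Preliminaries

We consider episodic MDPs with a fixed initial state $s_1$, a finite state space $\mathcal S$ of arbitrary size, and $A\ge3$ actions. In a *linear MDP* (Jin et al., 2020),
$$P_j(s'\mid s,a)=\langle\phi(s,a),\mu_j(s')\rangle,\qquad \|\phi(s,a)\|_2\le1,\qquad \Big\|\sum_{s'}|\mu_j(s')|\Big\|_2\le\sqrt d,$$
where $\phi$ is known and $\mu_j$ is not. We write $\mu_jV=\sum_{s'}\mu_j(s')V(s')$ and $P_jV=\langle\phi,\mu_jV\rangle$. The *reachability* of $G\subseteq\mathcal S$ is $\omega_j(G)=\sup_\pi\mathbb P_\pi[s_j\in G]$.

**Definition 3.1 (Exploration Tasks).** Fix $h\ge2$ and $\gamma,\epsilon\in(0,1/2]$. Let $M$ be the sum of $\phi(s_h,a_h)\phi(s_h,a_h)^\top$ over the episodes played.

- *Covering:* ensure that $\sup_\pi\mathbb P_\pi\big[\|\phi(s_h,a_h)\|^2_{(I+M)^{-1}}>\gamma^2\big]\le\epsilon$.
- *Reaching:* given $G$ with $\omega_h(G)>\epsilon$, visit $G$ at step $h$ once.
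- *Conditioning:* given that some policy has $\lambda_{\min}(\mathbb E_\pi[\phi\phi^\top])\ge\sigma$ at step $h$, ensure that $\lambda_{\min}(M)\ge N$, where $N>0$.

Let $K_{\rm cov}$, $K_{\rm reach}$ and $K_{\rm cond}$ be the minimax numbers of episodes needed to succeed with probability $3/4$.

In this notation, Wagenmaker et al. (2022b) prove
$$K_{\rm cov}=\widetilde O\Big(\frac{d/\gamma^2+d^4h^3}{\epsilon}\Big),\qquad K_{\rm cond}=\widetilde O\Big(\frac{dN}{\sigma^2}+\frac{d^4h^3}{\sigma}\Big).\tag{3.1}$$

Our rates are expressed through
$$\kappa=\min\{\log A,d\},\qquad F_j(n)=\max\big\{n,\ (d\kappa)^{1-2^{-j}}n^{2^{-j}}\big\}.$$
Note that $F_i\circ F_j=F_{i+j}$ and that $F_j(n)/n$ is non-increasing in $n$.

## 4 Main Results

### 4.1 Upper Bounds

**Theorem 1.** For every fixed $h$,
$$K_{\rm cov}=\widetilde O\big(F_{h-1}(d/\gamma^2)/\epsilon\big),\qquad K_{\rm reach}=\widetilde O\big(F_{h-2}(d)/\epsilon\big).$$
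The hidden factor is a constant times a power of $\log(d/\gamma\epsilon)$, both depending only on $h$.

**Theorem 2.** For all $h$ and $A$, with absolute constants and powers of logarithms,
$$K_{\rm cov}=\widetilde O\Big(\frac{d/\gamma^2+d^2h^6}{\epsilon}\Big),\qquad K_{\rm reach}=\widetilde O\Big(\frac{d^2h^6}{\epsilon}\Big),\qquad K_{\rm cond}=\widetilde O\Big(\frac{N+d^2h^6}{\sigma}\Big).$$
The algorithm uses only linear algebra and convex quadratic programs in $A$ variables.

### 4.2 Lower Bounds

Let $g(n)=\max\big\{n,\sqrt{dn\min\{\kappa,\sqrt n\}}\big\}$, and let $g^{(j)}$ be its $j$-fold iterate.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following hold when $A\ge d^C$.

(a) For every $h\ge2$ there is $c_h>0$ such that, for all sufficiently large $d$,
$$K_{\rm cov}\ge c_h\,g^{(h-1)}(d/\gamma^2)/\epsilon,\qquad K_{\rm reach}\ge c_h\,g^{(h-2)}(d)/\epsilon.$$

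(b) If $d\ge C$, $h\ge C\log\log d$ and $\sigma\le1/(4d)$, then
$$K_{\rm cov}\ge c\,\frac{d/\gamma^2+d\kappa h}{\epsilon},\qquad K_{\rm reach}\ge c\,\frac{d\kappa h}{\epsilon},\qquad K_{\rm cond}\ge c\,\frac{N+d\kappa h}{\sigma}.$$

Since $g^{(j)}(n)=F_j(n)$ whenever $\kappa\le\sqrt n$, we obtain the exact rate at every fixed depth.

**Corollary 1.** For fixed $h$ and $d^C\le A\le e^{\sqrt d}$,
$$K_{\rm cov}=\widetilde\Theta\Big(\frac{d}{\gamma^2\epsilon}\max\{1,\gamma^2\log A\}^{1-2^{1-h}}\Big),\qquad K_{\rm reach}=\widetilde\Theta\Big(\frac d\epsilon(\log A)^{1-2^{2-h}}\Big).$$

For $A\ge e^d$, Theorems 2 and 3(b) match up to logarithms and powers of $h$. Thus, in (3.1), $d^4$ can be replaced by $d^2$ and $dN/\sigma^2$ by $N/\sigma$, and neither can be reduced further.

**Remark 4.1 (The Tabular Rate).** At fixed depth, the rate $d/(\gamma^2\epsilon)$ is achievable when $\gamma^2\kappa$ is at most polylogarithmic. It fails by a polynomial factor when $\gamma^2\kappa\ge d^{\Omega(1)}$.

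**Remark 4.2 (Many Actions at Fixed Depth).** Our bounds do not match when $h$ is fixed and $A$ is unrestricted. For constant $\gamma$ and $\epsilon$, the exponent of $d$ in $K_{\rm cov}$ then lies between $2-(3/4)^{h-1}$ and $2-(1/2)^{h-1}$. It approaches $2$ exponentially fast, and no fixed depth attains $2$.

## 5 Navigation in Linear MDPs

### 5.1 A Chain of Locks

A lock is a state whose actions are $e^k$ nearly orthogonal vectors, one of which is the key. The key passes with probability one, and every other action passes with probability about $q$. Such a code exists when $k$ is at most of order $q^2d$.

Each attempt reveals about $1/(qd)$ nats, so finding the key takes about $qdk$ attempts. Obtaining $n$ passes by guessing takes $n/q$ attempts. Equating the two, $n$ passes cost $\sqrt{dkn}$ attempts, and the condition on $k$ becomes $k\le\sqrt n$. This is the map $g$. Appendix D gives the proof.

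### 5.2 Navigating to a Shrinking Goal

A *shrinking goal* at step $l$ is a set $G\subseteq\mathcal S$ maintained by a calling procedure. The navigator declares certain episodes *reported* before playing them. In a reported episode the caller takes over at step $l$ and may afterwards shrink $G$. The caller sees no other episodes. A reported episode with $s_l\in G$ is a *hit*, and the goal has *capacity* $n$ if at most $n$ hits can occur.

A *source* at step $i$ is a fixed mixture of policies for the steps before $i$. We write $\rho$ for the law of $s_i$ under it. When a source is given, all policies in $\omega_j$ and $\sup_\pi$ begin with it.

Fix a budget $K\ge d$. Here and in Appendix B, $\iota=C_h\log(dK)$ for a large constant $C_h$, and $R=\lceil\kappa\iota^2\rceil$. The symbol $\lesssim$ hides a power of $\iota$ depending on $h$.

**Definition 5.1 (Oracle).** An oracle for step $j$, with envelope $U:\mathcal S\to[0,h]$ and noise level $b:\mathcal S\to(0,1]$, maps a possibly random function $V$ to an estimate $\widehat Q$ of $P_jV$. If $\|V(s')\|_{L^2}\le U(s')$ for all $s'$, then wherever $b(s)<1$,
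$$\big|\mathbb E(\widehat Q-P_jV)(s,a)\big|\le1/K,\qquad \|(\widehat Q-P_jV)(s,a)\|_{L^2}\le b(s).$$
Moments are conditional on everything observed before $V$ was generated. A call costs $\lesssim K/R$ episodes on average.

**Definition 5.2 (Certificate).** A certificate for $G$ on steps $i,\dots,l$ consists of functions $U_i,\dots,U_l$ with values in $[0,h]$ and, for each $j<l$, an oracle with envelope $U_{j+1}$ and noise level $b_j$, such that
$$U_l\ge\mathbf 1_G,\qquad U_j(s)\ge b_j(s)+\max_aP_jU_{j+1}(s,a).\tag{5.1}$$

By (5.1), $\mathbb E_\pi U_j(s_j)\le\mathbb E_\rho U_i$ for every $\pi$ and $j$. In particular, $\omega_l(G)\le\mathbb E_\rho U_i$.

A certificate stays valid as $G$ shrinks. Two certificates can be *merged*: take pointwise minima of the $U_j$, and use at each state the oracle with the smaller noise level. This preserves (5.1), even if one of the certificates starts at a later step.

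> **Algorithm 1: Navigate**$(i,l,\rho,G,n)$
> 1. If $i=l$, play $K$ reported episodes and return $U_l=\mathbf 1_G$.
> 2. Start from the trivial certificate $b_j\equiv1$, $U_j\equiv l-j+1$.
> 3. For each $j\in\{i,\dots,l-1\}$ and each scale $T=2^uF_{l-j}(n)\le K$, $u=0,1,\dots$, **build** an oracle (Lemma B.1).
> 4. Repeat $\lceil\log_2K\rceil$ times: **exploit** (Lemma B.2), then **evaluate** (Lemma B.3).

**Theorem 4.** Let $i\le l\le h$, and suppose that $\log A\le\kappa\iota$. For any source and any shrinking goal of capacity $n\ge d$, with high probability Navigate uses $\lesssim K$ episodes and returns a certificate for the final goal with
$$K\,\mathbb E_\rho U_i\lesssim F_{l-i}(n).$$

Two ideas make this possible. First, each oracle keeps a pool of transitions whose features have been observed but whose next states have not. A call reveals only a $1/R$ fraction of the next states, so the estimate is essentially unbiased however the goal was chosen.

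Second, the noise must be governed by the *average* of $U_{j+1}$ over the pool. This fails if a few samples with large $U_{j+1}$ are the only ones covering some direction. We discount such samples and cover the lost directions again, with geometrically decreasing weights.

## 6 Conclusion

The additive term of CoverTraj reflects a real cost of navigation. At fixed depth and with up to $e^{\sqrt d}$ actions, this cost follows the recursion $n\mapsto\max\{n,\sqrt{dn\log A}\}$. In general it saturates at $d^2$, up to powers of $h$. Two questions remain open: the fixed-depth exponent for larger action sets, and the exact power of $h$, which lies between $1$ and $6$.

## A Technical Results

"With high probability" means with failure probability $\mathrm{poly}(d,h,K,\iota)\,e^{-\Omega(\iota)}$. Our union bounds involve polynomially many such events. We set $\zeta=(\iota dK)^{-2}$.

**Lemma A.1.** Let $X_k\succeq0$ and $0\prec\Lambda_0\preceq\Lambda_1\preceq\cdots$ be adapted $d\times d$ matrices with $X_k\preceq\tau\Lambda_{k-1}$. Let $X=\sum_{k\le K}X_k$ and $\bar X=\sum_{k\le K}\mathbb E_{k-1}X_k$. For $\eta\in(0,1]$, with probability at least $1-2d(K+1)e^{-L}$,
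$$\pm(X-\bar X)\preceq\eta\bar X+(\tau L/\eta)\Lambda_K.$$

*Proof.* For $u=\pm\eta$, let $D_k=\tau^{-1}\sum_{t\le k}(uX_t-(e^u-1)\mathbb E_{t-1}X_t)$ and $Z_k=\operatorname{tr}\exp(\Lambda_k^{-1/2}D_k\Lambda_k^{-1/2})$.

For $0\preceq Y\preceq I$ we have $\log\mathbb Ee^{uY}\preceq(e^u-1)\mathbb EY$. Lieb's theorem, in the form $\mathbb E\operatorname{tr}e^{B+W}\le\operatorname{tr}e^{B+\log\mathbb Ee^W}$ for fixed $B$ (Tropp, 2011), then gives
$$\mathbb E_{k-1}\operatorname{tr}\exp(\Lambda_{k-1}^{-1/2}D_k\Lambda_{k-1}^{-1/2})\le Z_{k-1}.$$
Replacing $\Lambda_{k-1}$ by $\Lambda_k$ is a congruence by a contraction. By Ostrowski's theorem it multiplies each eigenvalue by a number in $[0,1]$, so it raises the trace exponential by at most $d$. Hence $\mathbb EZ_K\le d(K+1)$. Markov's inequality gives $D_K\preceq L\Lambda_K$, and $e^u-1\le u+u^2$ finishes the proof. ∎

With constant $\Lambda_k$, this is the usual scalar or matrix Chernoff bound.

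**Insertion Goals.** Given $\Gamma\succ0$, $\mathcal K\subseteq\mathcal S$ and $\alpha\le t$, the goal $\mathrm{Ins}(\Gamma,\mathcal K,t,\alpha)$ maintains a matrix $\Lambda$, initially $\Gamma$, and equals
$$\{s\in\mathcal K:\max_a\|\phi(s,a)\|^2_{\Lambda^{-1}}>t\}.$$
The caller plays the maximizing action and adds $w\phi\phi^\top$ to $\Lambda$. Here $w=\alpha/\|\phi\|^2_{\Lambda^{-1}}\le1$ on a hit, and $w=0$ otherwise. Each hit multiplies $\det\Lambda$ by $1+\alpha$.

To *replay* a reported episode is to run its policy again, with the weight function that was in force at the time. A *batch* replays each reported episode once. Every replayed sample satisfies $w\|\phi\|^2_{\Lambda^{-1}}\le\alpha$ for the final $\Lambda$.

**Lemma A.2.** Suppose that $\alpha\iota\le1$. Let $X=\Lambda-\Gamma$, let $X'=\sum w\phi\phi^\top$ over a fresh batch, and let $\bar X$ be the mean of $X'$. With high probability, $\pm(X-\bar X)$ and $\pm(X'-\bar X)$ are $\preceq\frac12\sqrt{\alpha\iota}\,\Lambda$.

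*Proof.* The matrix $\bar X$ is also the sum of the conditional means of the original increments. Apply Lemma A.1 to these with $L=\iota/64$ and $\eta=\sqrt{\alpha L}$. Since $X\preceq\Lambda$, we get $\bar X\preceq3\Lambda$, and then $\pm(X-\bar X)\preceq4\eta\Lambda$. For the batch, apply it with $\Lambda_k\equiv\Lambda$. ∎

## B Covering at Fixed Depth

Constants in this appendix may depend on $h$. We prove Theorem 4 by induction on $l-i$, and the three lemmas below assume it for shorter intervals.

The measure $\nu(s)=\mathbf 1\{s=s_1\}+\sum_{j<h}\|\mu_j(s)\|_1$ has mass at most $hd$ and dominates every transition law. Consequently, if a statement holds with high probability at each fixed state, then with high probability it fails only on a set that every policy visits with negligible probability.

### B.1 Building an Oracle

**Lemma B.1.** Let $i\le j<l$ and $F_{l-j}(n)\le T\le K$. Using $\lesssim K$ episodes, we can with high probability find a set $\mathcal K$ and update the certificate so that
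$$K\omega_j(\mathcal K^c)\lesssim F_{j-i}(T),\qquad b_j\lesssim F_{l-j}(n)/T\ \text{ on }\mathcal K.$$

*Proof.* Put
$$n'=F_{l-j-1}(n),\qquad q=n'/T,\qquad \tau=d/(T\iota^3),\qquad \alpha_r=2^{-r}\tau.$$
Since $d\le n'\le T$, we have $\tau\le q/\iota^3\le\iota^{-3}$. Start from $\Gamma_0=\zeta I$ and $\mathcal K_0=\mathcal S$. Phase $r=1,\dots,r_*$ has three parts.

1. Call Navigate on steps $i,\dots,j$ with the goal $\mathrm{Ins}(\Gamma_{r-1},\mathcal K_{r-1},r\tau,\alpha_r)$. Let $\Lambda_r$ be the final matrix, and let $\mathcal K_r$ be $\mathcal K_{r-1}$ minus the final goal.
2. Call Navigate on steps $j+1,\dots,l$ with the goal $G$. The source replays a uniformly random reported episode of part 1. Merge the result into our certificate, and write $U$ for the current $U_{j+1}$.
3. Draw a batch of part 1, with next states $s'$, and set
$$\Sigma_r=q^{-1}\sum w\phi\phi^\top U(s'),\qquad \Gamma_r^{-1}=\Lambda_r^{-1}+\Lambda_r^{-1}\Sigma_r\Lambda_r^{-1}.$$

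**Step 1: Every insertion goal has capacity $\lesssim T$.** For $r=1$, the growth of the determinant bounds the number of hits by $\lesssim d/\alpha_1\lesssim T$.

In every phase, the induction hypothesis for part 2 and the Chernoff bound give $\sum U(s')\lesssim n'$ over the batch. Therefore
$$\log\det\Lambda_r-\log\det\Gamma_r\le\operatorname{tr}(\Lambda_r^{-1}\Sigma_r)\lesssim\alpha_rn'/q=\alpha_rT.\tag{B.1}$$

In phase $r\ge2$, let $X$ be the matrix inserted so far, and consider
$$\Psi=\log\det(\Lambda_{r-1}+X)-\log\det(\Gamma_{r-1}+X)\ge0.$$
A hit raises the second term by $\log(1+\alpha_r)$. The state lies in $\mathcal K_{r-1}$, so $\|\phi\|^2_{\Lambda_{r-1}^{-1}}\le(r-1)\tau$, while $w\le\alpha_r/(r\tau)$. The first term therefore rises by at most $\log(1+\alpha_r(1-1/r))$. So $\Psi$ falls by at least $\alpha_r/(2r)$. By (B.1) for phase $r-1$, there are $\lesssim rT$ hits.

Since $\alpha_rT\le2^{-r}d$, we can choose $r_*\le\iota$ so that the trace in (B.1) is at most $1$ in phase $r_*$. Then $\Gamma_{r_*}^{-1}\preceq2\Lambda_{r_*}^{-1}$. For $\mathcal K=\mathcal K_{r_*}$ this gives
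$$\|\phi(s,a)\|^2_{\Gamma_{r_*}^{-1}}\le2r_*\tau\qquad\text{for all }s\in\mathcal K\text{ and all }a.\tag{B.2}$$
The induction hypothesis for part 1, summed over phases, gives the bound on $\omega_j(\mathcal K^c)$.

**Step 2: The oracle.** For each $r$, keep a pool consisting of one batch whose next states are left unobserved. On input $V$, reveal each next state independently with probability $1/R$. With $\widehat\theta_0=0$, compute
$$\widehat\Lambda_r=\Gamma_{r-1}+\sum_{\rm pool}w\phi\phi^\top,\qquad \widehat\theta_r=\widehat\Lambda_r^{-1}\Big(\Gamma_{r-1}\widehat\theta_{r-1}+R\sum_{\rm revealed}w\phi V(s')\Big).$$
Return $\widehat Q=\langle\phi,\widehat\theta_{r_*}\rangle$, and replace each revealed sample by a new replay of the same episode. This costs $\lesssim K/R$ episodes on average.

The choice of samples to reveal is independent of the data. Hence, at every call, the pool is distributed as a fresh batch. Given everything observed, its next states are independent with laws $P_j(\cdot\mid s,a)$.

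**Step 3: The pools are well behaved.** Fix $r$, use coordinates in which $\Lambda_r=I$, and let $\varepsilon=\sqrt{\tau\iota}\le1/\iota$. Lemma A.2 gives $\|\widehat\Lambda_r^{-1}-I\|\le2\varepsilon$ and $\|\Sigma_r\|\le2h/q$.

Let $\widehat\Sigma_r=q^{-1}\sum_{\rm pool}w\phi\phi^\top P_jU$. This matrix and $\Sigma_r$ have the same mean, and their summands have norm at most $h\tau/q\le h\iota^{-3}$. So $\widehat\Sigma_r\preceq4\Sigma_r+I$ by Lemma A.1. Moreover,
$$\widehat\Lambda_r^{-1}\Sigma_r\widehat\Lambda_r^{-1}\preceq2\Sigma_r+8\varepsilon^2\|\Sigma_r\|I\preceq2\Sigma_r+I.$$
Since $\Gamma_r^{-1}=I+\Sigma_r$, with high probability every call has
$$\widehat\Lambda_r^{-1}\widehat\Sigma_r\widehat\Lambda_r^{-1}\preceq8\Gamma_r^{-1},\qquad \widehat\Lambda_r^{-1}\Gamma_{r-1}\widehat\Lambda_r^{-1}\preceq\widehat\Lambda_r^{-1}\preceq(1+2\varepsilon)\Gamma_r^{-1}.\tag{B.3}$$
This event depends only on observed quantities.

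**Step 4: The error.** Let $\theta=\mu_jV$ and $e_r=\widehat\theta_r-\theta$. Then
$$e_r=\widehat\Lambda_r^{-1}(\Gamma_{r-1}e_{r-1}+\xi_r),\qquad \xi_r=R\sum_{\rm revealed}w\phi V(s')-\sum_{\rm pool}w\phi\phi^\top\theta.$$
Given $V$, the $\xi_r$ are independent sums of independent centered terms. Envelopes only decrease, so $\mathbb EV(s')^2\le hU(s')$. Together with $w\le1$, this gives $\mathbb E\xi_r\xi_r^\top\preceq hRq\widehat\Sigma_r$.

By (B.3), $\mathbb Ee_re_r^\top\preceq c_r\Gamma_r^{-1}$, where
$$c_0=\zeta h^2d,\qquad c_r=(1+2\varepsilon)c_{r-1}+8hRq.$$
As $r_*\varepsilon\le1$, we have $c_{r_*}\lesssim Rq$. By (B.2), the mean squared error on $\mathcal K$ is
$$\lesssim Rq\tau\lesssim d\kappa n'/T^2\le(F_{l-j}(n)/T)^2.$$
The conditional mean of $e_r$ given $V$ obeys the same recursion without $\xi_r$, so the bias is $O(h\sqrt{\zeta d})\le1/K$. Finally, lowering $b_j$ preserves (5.1). ∎

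### B.2 Exploiting and Evaluating

Let $\bar b=\sum_{j=i}^{l-1}\sup_\pi\mathbb E_\pi b_j(s_j)$.

**Lemma B.2.** Using $\lesssim K$ episodes, we can with high probability ensure that
$$\omega_l(G)\le\tfrac12\mathbb E_\rho U_i+\bar b+O(n+\iota)/K.$$

*Proof.* Consider the MDP in which an episode is killed, with value zero, on meeting a state with $b_j(s)=1$. This lowers the value of any policy by at most $\bar b$.

In round $t=1,\dots,R$, play a policy $\pi^t$ for $\lceil K/R\rceil$ reported episodes, and let $G_t$ be the goal afterwards. Set $\widehat V_l=\mathbf 1_{G_t}$. For $j=l-1,\dots,i$, let $\widehat Q_j^t$ be the oracle's answer on $\widehat V_{j+1}$, and set
$$\widehat V_j(s)=\mathbf 1\{b_j(s)<1\}\sum_a\pi_j^t(a\mid s)\widehat Q_j^t(s,a).$$
At each $(j,s)$, the policy $\pi^t$ is exponential weights on the past gains $\widehat Q_j(s,\cdot)/U_j(s)$, clipped to $[-8h,8h]$.

Let $Q_j^t$ be the action value of $\pi^t$ for the goal $G_t$ in the killed MDP. Backward induction, Minkowski's inequality and (5.1) give, at every state that is not killed,
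$$\|\widehat Q_j^t(s,a)\|_{L^2}\le P_jU_{j+1}(s,a)+b_j(s)\le U_j(s),\qquad |\mathbb E\widehat Q_j^t-Q_j^t|\le h/K.$$
In particular, every oracle input is admissible, and clipping moves the mean of a gain by at most $1/(8h)$.

The regret of exponential weights and Azuma's inequality add $O(h\sqrt{(\log A+\iota)/R})\le1/(4h)$ per round. So for each fixed $s$, with high probability,
$$\max_a\frac1R\sum_t\big(Q_j^t(s,a)-Q_j^t(s,\pi^t)\big)\le\frac{U_j(s)}{2h}+\frac{2h}K.$$
With high probability, the states where this fails have $\nu$-mass at most $1/K$. By the performance difference lemma, the average value of any fixed policy exceeds that of the $\pi^t$ by at most $\frac12\mathbb E_\rho U_i+O(1/K)$.

Each reported episode of round $t$ is a hit with conditional probability at least the value of $\pi^t$ for $G_t$. There are at most $n$ hits, so Lemma A.1 bounds the average of these values by $O(n+\iota)/K$. The final goal is contained in every $G_t$, and the claim follows. ∎

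**Lemma B.3.** Using $\lesssim K$ episodes, we can lower the $U_j$ so that they remain a certificate and
$$\mathbb E_\rho U_i\le\omega_l(G)+5h\bar b.$$

*Proof.* Set $U_l=\mathbf 1_G$. For $j=l-1,\dots,i$, call the oracle $R$ times on $U_{j+1}$, and let $\widetilde Q$ be the pointwise median of the answers. Where $b_j(s)<1$, replace $U_j(s)$ by
$$\min\{U_j(s),\ \max_a\widetilde Q(s,a)+3b_j(s)\}.$$
Suppose that $|\widetilde Q-P_jU_{j+1}|\le2b_j$ at these states. Then (5.1) is preserved, and $U_j\le\max_aP_jU_{j+1}+5hb_j$ everywhere. Unrolling along the greedy policy proves the claim.

By Chebyshev's and Azuma's inequalities, the supposition fails at a fixed state with probability at most $Ae^{-R/8}\le e^{-\iota}$. To handle all states, we analyze an idealized run in which every inaccurate median is replaced by the true value. All statements about certificates refer to this run.

The replacements occur on a set of negligible $\nu$-mass. The algorithm evaluates $U_j$, and the policies built from it, only at states that are fresh draws from a transition law given what it has observed. So with high probability it never evaluates at a replaced state, and the real and idealized runs produce the same episodes and goals. ∎

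### B.3 Proofs of Theorems 4 and 1

*Proof of Theorem 4.* If $i=l$, each episode is a hit with conditional probability at least $\rho(G)$, where $G$ is the final goal. So $K\rho(G)=O(n+\iota)$ by Lemma A.1.

Otherwise, fix $j$ and let $T_0=F_{l-j}(n)$. If $T_0>K$, then $Kb_j\le T_0$. If not, group the states by the largest scale $T$ whose set $\mathcal K$ contains them. A state in group $T$ lies outside the set for scale $2T$, unless $T>K/2$. By Lemma B.1,
$$K\sup_\pi\mathbb E_\pi b_j\lesssim F_{j-i}(T_0)+\sum_T\frac{T_0}{T}F_{j-i}(2T)\lesssim F_{j-i}(T_0)=F_{l-i}(n).\tag{B.4}$$
Thus $K\bar b\lesssim F_{l-i}(n)$. By Lemmas B.2 and B.3, each repetition of line 4 halves $\mathbb E_\rho U_i$ up to an additive term $\lesssim F_{l-i}(n)/K$. This proves the bound.

The recursion has depth at most $h$ and branching $\lesssim1$, and each oracle is called $\lesssim R$ times. So the total cost is $\lesssim K$ with high probability. ∎

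*Proof of Theorem 1.* If $\log A>d$, keep at each state before step $h$ only a $(dhK)^{-1}$-net of its features. This changes $\omega_h$ by at most $1/K$ and ensures that $\log A\le\kappa\iota$.

*Covering.* Let $\Lambda$ be $I$ plus the covariates of the reported episodes. Use the goal $\{s:\max_a\|\phi(s,a)\|^2_{\Lambda^{-1}}>\gamma^2\}$, playing the maximizing action. Each hit multiplies $\det\Lambda$ by at least $1+\gamma^2$, so the capacity is $\lesssim d/\gamma^2$. Theorem 4 gives $K\omega_h(G)\lesssim F_{h-1}(d/\gamma^2)$.

*Reaching.* For each $T=2^ud\le K$, run Navigate to step $h-1$ with the goal $\mathrm{Ins}(\zeta I,\mathcal S,\tau,\tau)$, where $\tau=d/T$. Suppose that $G$ is never visited, and let $\theta=\mu_{h-1}\mathbf 1_G$. Lemma A.1 gives $\sum_k\langle\phi_k,\theta\rangle\le\iota$ over the reported episodes. At any state outside the final insertion goal,
$$\langle\phi,\theta\rangle=\phi^\top\Lambda^{-1}\Big(\zeta\theta+\sum_kw_k\phi_k\langle\phi_k,\theta\rangle\Big)\le\sqrt{\tau\zeta d}+\tau\iota\lesssim d/T.$$
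Summing over scales as in (B.4) gives $K\omega_h(G)\lesssim F_{h-2}(d)$. For the stated $K$, this contradicts $\omega_h(G)>\epsilon$. ∎

## C Covering at Any Depth and Well-Conditioned Covariates

Here $\iota=C\log(dhK)$, and all constants are absolute. Let $T_0=d^2h^4\iota^7\le K$, and consider the scales $T=2^uT_0\le K$, with $\tau=d/T$.

For each step $j<h$ and each scale $T$, we build a *design* from $K$ reported episodes with the goal $\mathrm{Ins}(\zeta I,\mathcal S,\tau,\tau)$. This goal has capacity $T\iota$. Let $\mathcal K_{j,T}$ be the complement of the final goal.

Let $\widetilde{\mathbb P}_\pi$ and $\widetilde{\mathbb E}_\pi$ refer to the MDP in which an episode is killed after visiting some $s_j\notin\mathcal K_{j,T_0}$. We maintain the invariant
$$K\sup_\pi\widetilde{\mathbb P}_\pi[s_j\notin\mathcal K_{j,T}]\le10T\iota.\tag{C.1}$$

**Lemma C.1.** Suppose that (C.1) holds for all $j<l$. Let $f_k:\mathcal S\to[0,1]$ be any rewards at step $l$, each chosen before episode $k$, whose realized total is at most $n$, where $n\ge T_0$. There is a $K$-episode procedure for which, with high probability,
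$$\sup_\pi\sum_k\widetilde{\mathbb E}_\pi f_k(s_l)\le10n.$$

*Proof.* Let $J\le h\iota$ be the number of designs at steps before $l$. In episode $k$, with probability $1/2$, play the policy $\pi^k$ defined below (if $J=0$, always do so). Otherwise, choose a design $(j,T)$ uniformly, replay a uniformly random one of its episodes through step $j$, and continue with $\pi^k$.

Let $y_k=f_k(s_l)$, with conditional mean $\bar y_k$. By Lemma A.1, $\sum\bar y_k\le3n$. So the total value of the $\pi^k$ is at most $6n$.

**The estimates.** Fix a design $(j,T)$ with matrix $\Lambda$. Write the killed action value of $\pi^k$ at step $j$ as $\langle\phi,\theta_k\rangle\in[0,1]$, where $\|\theta_k\|_2\le\sqrt d$. If the design is chosen and the episode is not killed after step $j$, set
$$\widehat\theta_k=2JK\,\Lambda^{-1}w\phi\,y_k.$$
Otherwise set $\widehat\theta_k=0$. Then $\mathbb E_{k-1}\widehat\theta_k=\Lambda^{-1}\bar X\theta_k$, with $\bar X$ as in Lemma A.2. With $B=2JK\sqrt{\tau n}$, we also have $\|\widehat\theta_k\|_\Lambda^2\le B^2y_k/n$.

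Lemma A.2 and the inequality $w\langle\phi,\theta_k\rangle^2\le\langle\phi,\theta_k\rangle$ give
$$\|\mathbb E_{k-1}\widehat\theta_k-\theta_k\|_\Lambda\le\sqrt{\tau\iota}\,\|\theta_k\|_\Lambda+\sqrt{\zeta d},\qquad \|\theta_k\|_\Lambda^2\le2\zeta d+4JK\bar y_k.$$
By Cauchy–Schwarz, these biases sum to $O(B\sqrt\iota)$.

**The policy.** The *level* of $s\in\mathcal K_{j,T_0}$ is the largest $T$ with $s\in\mathcal K_{j,T}$. Using that design, $\pi^k$ plays a distribution over actions whose mean feature is
$$x_k=\arg\max_{x\in\operatorname{conv}\phi(s,\cdot)}\ \Big\langle x,\sum_{t<k}\widehat\theta_t\Big\rangle-\frac{B}{2\sqrt\tau}\|x\|^2_{\Lambda^{-1}}.$$
This is follow-the-regularized-leader on a set of radius $\sqrt\tau$, so its regret on the estimates is at most $2B\sqrt\tau$.

The increments $\widehat\theta_k-\mathbb E_{k-1}\widehat\theta_k$ have $\Lambda$-norm at most $2B/\sqrt n$ and total conditional variance at most $3B^2$. Apply Freedman's inequality (Tropp, 2011) to their sum, and to the sum of their inner products with $x_k$. Together with the bias bound, this shows that the true regret at $s$ is
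$$O(B\sqrt{\tau\iota})=O(JK\tau\sqrt{n\iota}).$$
As in Appendix B, this holds outside a set of states of negligible $\nu$-mass.

**Summing over states.** By (C.1), any policy is at a state of level $T$ with probability at most $20T\iota/K$. Since $T\tau=d$, the performance difference lemma bounds the total regret by
$$O(J^2d\,\iota\sqrt{n\iota})=O(dh^2\iota^{7/2}\sqrt n).$$
The number of scales is at most $\log_2(2K)$, so $J/(h\iota)$ is as small as we like for a large enough constant in $\iota$. The regret is therefore at most $4\sqrt{T_0n}\le4n$. ∎

*Proof of Theorem 2.* Apply Lemma C.1 with $n=T\iota$ and with $f_k$ the indicator of the insertion goal. Since the goal shrinks, this proves (C.1) at step $l$. So all designs can be built in order, using at most $h\iota K$ episodes.

Let $n_0=hT_0\iota$ and $K=\lceil21n_0/\epsilon\rceil$. At step $h$, run Lemma C.1 in blocks of $K$ episodes, setting the rewards in a block to zero once its total exceeds $n_0-1$. By (C.1), undoing the killing adds at most $10n_0$. So in each block, either we collect reward at least $n_0-1$, or every policy has average reward below $\epsilon$. Hence after
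$$\widetilde O\big((n+d^2h^6)/\epsilon\big)$$
episodes, either we have collected reward $n$ or some block was of the second kind.

For reaching, take $f_k=\mathbf 1_G$. No block can be of the second kind.

For covering, take the goal from the proof of Theorem 1. It allows only $\widetilde O(d/\gamma^2)$ hits, so a block of the second kind must occur, and it completes the task.

For conditioning, put $\epsilon=\sigma$. Let $M_{k-1}$ be the covariates so far, and set
$$W_k=e^{-M_{k-1}}/\operatorname{tr}e^{-M_{k-1}},\qquad f_k(s)=\max_a\phi(s,a)^\top W_k\phi(s,a),$$
playing the maximizing action. The promised policy earns at least $\sigma$ for every $k$, so no block is of the second kind. The Golden–Thompson inequality gives $\operatorname{tr}e^{-M_k}\le(1-y_k/2)\operatorname{tr}e^{-M_{k-1}}$. Hence $\lambda_{\min}(M)\ge\frac12\sum y_k-\log d$, and $n=2(N+\log d)$ suffices. ∎

## D Lower Bounds

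### D.1 A Single Lock

A lock has a code $\mathcal C\subseteq\{\pm1\}^m$ and a key $z\in\mathcal C$. An attempt $a\in\mathcal C$ passes with probability
$$u(a,z)=q+(1-q)\langle a,z\rangle/m.$$

**Lemma D.1.** There is an absolute constant $C_0$ with the following property. Let $q\le1/3$, $\beta\in(0,1)$ and
$$C_0(\log m+1/\beta)\le k\le q^2m/20,\qquad T\le\beta qmk/200.$$
There is a code of size $\lfloor e^k\rfloor$ with $u(a,z)\in[q/2,3q/2]$ for all $a\ne z$, such that, for a uniformly random key, every adaptive strategy plays the key within $T$ attempts with probability at most $\beta$.

*Proof.* We may take $T$ to be an integer and the strategy to be deterministic. Clip $u$ to $[q/2,3q/2]$, and extend it to all $a,z$ in the cube. For a code as in the statement, this changes nothing until the key is played.

For a transcript $x\in(\{\pm1\}^m\times\{0,1\})^T$, let $L_z(x)$ be the product of the clipped outcome probabilities. Let $\bar L(x)$ be its average over $z$ in the cube, and define
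$$f_x(z)=\frac{L_z(x)}{\bar L(x)}\,\mathbf 1\Big\{\frac{L_z(x)}{\bar L(x)}\le e^{k/4}\Big\}.$$

**Choosing the code.** Draw the codewords independently and uniformly. By Hoeffding's inequality, all pairs satisfy $|\langle a,z\rangle|\le qm/2$, except with probability $e^{2k-q^2m/8}\le e^{-k/2}$. This gives the claimed range of $u$.

By the same inequality, for a fixed $x$,
$$\mathbb E_{z\sim\mathcal C}f_x(z)\ge\mathbb E_{z\sim\{\pm1\}^m}f_x(z)-\beta/4\tag{D.1}$$
fails with probability at most $\exp(-\beta^2e^{k/2}/16)$. There are $2^{(m+1)T}$ transcripts, and $T\le m^2$. So for large $C_0$, some code satisfies the pairwise bound and (D.1) for every $x$. Fix such a code.

**A key from the whole cube.** Run the strategy with $z$ uniform on the cube. Flipping one coordinate of $z$ moves each pass probability by at most $2/m$, and each outcome has variance at least $q/4$. Since the coordinates are independent, the chain rule gives
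$$I(z;x)\le\sum_{i=1}^mI(z_i;x\mid z_{-i})\le mT\,\frac{(2/m)^2}{q/4}\le0.08\,\beta k.$$
The variable $\log(L_z/\bar L)$ has mean $I(z;x)$, and its negative part has mean at most $1$. By Markov's inequality, the event $\mathcal E=\{L_z\le e^{k/4}\bar L\}$ fails with probability at most $4(I(z;x)+1)/k\le\beta/2$.

**A key from the code.** Multiply (D.1) by $\bar L(x)$ and sum over the transcripts consistent with the strategy, on which $\bar L$ is a probability distribution. This shows that $\mathcal E$ has probability at least $1-3\beta/4$ when $z$ is uniform on $\mathcal C$.

A transcript contains at most $T$ codewords, so
$$\mathbb P[\mathcal E\text{ holds and }z\text{ is played}]\le\sum_x\bar L(x)\,\frac{Te^{k/4}}{|\mathcal C|}\le\frac\beta4.\qquad∎$$

Call a lock *secure* in a run if fewer than $2qT$ of its first $T$ attempts pass. By Lemma D.1 and the Chernoff bound, this has probability at least $1-\beta-e^{-qT/18}$. In every use below, this is at least $1-2\beta$.

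### D.2 Mapping to Linear MDPs

The states are $x_1=s_1,x_2,\dots,x_h$ and a sink $\perp$. At most $d/2$ coordinates are divided into *blocks*, each with one constant coordinate and $m$ others. The remaining *single* coordinates include $e_\perp$, $e_*$ and $e_1,\dots,e_{d'}$, where $d'=\lfloor d/4\rfloor$. The sink has feature $e_\perp$.

By default, $\mu_j$ is supported on $\perp$, with mass $1$ in each single coordinate, $\sqrt2$ in each constant coordinate, and $0$ elsewhere. The state $x_j$ is of one of three kinds, and each kind moves part of $\mu_j$ from $\perp$ to $x_{j+1}$.

| Kind | Features | Vector moved to $x_{j+1}$ |
|---|---|---|
| Open | $e_*$ | $e_*$ |
| Menu | $e_1,\dots,e_{d'}$ | one uniformly random $e_i$ |
| Lock | $(1,a/\sqrt m)/\sqrt2$ in its block, for $a\in\mathcal C$ | $\sqrt2\,(q,(1-q)z/\sqrt m)$ in that block |

Locks in the same block share $\mathcal C$ and $q$, and all keys are independent. Action sets are padded with duplicates. Every feature gives a probability distribution at every step. In $\|\sum_s|\mu_j(s)|\|_2^2$, a single coordinate contributes $1$ and a block contributes at most $10\le m+1$. So this is a linear MDP.

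Next, replace each feature $\phi$ of $x_1$ by $p\phi+(1-p)e_\perp$. Equivalently, each episode is *live* with probability $p$ and otherwise goes to the sink. We may tell the learner which episodes were live. The best policy reaches $x_h$ with probability $p$.

The end of the chain depends on the task.

- **Covering.** Take $p=2\epsilon$ and let $x_h$ be a menu. Each $e_i$ must be played at least $\gamma^{-2}-1$ times, so the menu must be visited more than $d/(8\gamma^2)$ times.
- **Reaching.** Take $p=2\epsilon$, let $x_{h-1}$ be a menu and $x_h$ be open, and set $G=\{x_h\}$. Except with probability $0.01$, success requires more than $d/500$ live visits to the menu.
- **Conditioning.** Use the reaching instance with $p=\sigma$, and let $\mu_{h-1}$ lead to a new state $\perp'$ in place of $\perp$. Its features are all single coordinate vectors except $e_*$, together with all vectors $(1,\pm v)/\sqrt2$ for $v$ a standard basis vector of a block.

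In the last instance, the new features give valid transitions because $q\ge1/\sqrt m$. There are at most $2d$ of them, so using the keys and playing uniformly at $\perp'$ gives minimum eigenvalue at least $\min\{\sigma,(1-\sigma)/2d\}=\sigma$. Success requires at least $N$ visits to $x_h$.

Conditionally on all other hidden parameters, the learner's interaction with one lock is an adaptive strategy. So Lemma D.1 applies to each lock. If a lock is secure and the next state is visited more than $2qT$ times, then the lock received more than $T$ live visits.

### D.3 Proof of Theorem 3

In each part, we find $n_*$ such that, outside an event of probability at most $0.1$, success requires at least $n_*$ live episodes. By Markov's inequality, a learner with $K\le n_*/(10p)$ episodes then succeeds with probability at most $0.2$, on average over the instances.

**Part (a).** Let $m=\lfloor d/(4h)\rfloor$ and $\beta=1/(100h)$, and give each lock its own block. We work backwards from the menu. Suppose that $x_{j+1}$ must be visited more than $n\ge d/500$ times, and set
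$$k=\min\{\kappa,\sqrt n\},\qquad q^2=\frac{100n}{\beta mk},\qquad T=\frac{\beta qmk}{200}=\frac n{2q}.$$
Then $k\le q^2m/20$. The lower bound on $k$ in Lemma D.1 holds because $A\ge d^C$ and $d$ is large.

If $q\le1/3$, make $x_j$ this lock. When it is secure, it must be visited more than $T=\sqrt{\beta mkn}/20\ge n$ times. If $q>1/3$, make $x_j$ open. It must then be visited more than $n\ge\sqrt{\beta mkn}/30$ times.

In both cases the requirement grows from $n$ to at least $c_h'g(n)$, for a constant $c_h'\in(0,1]$. The map $g$ is increasing and satisfies $g(cn)\ge cg(n)$ for $c\le1$. Iterating $h-1$ times for covering, or $h-2$ times for reaching, gives the claim. The total failure probability is at most $2h\beta+0.01<0.1$.

**Part (b).** For $t\ge0$, define a lock of type $t$, with one block per type, by
$$m_t=\Big\lfloor\frac d{2^{t+3}}\Big\rfloor,\qquad \beta_t=\frac{2^{-t}}{100},\qquad q_t=\frac{2^{-(4/3)^t}}{16},$$
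$$k_t=\min\{\kappa,\ q_t^2m_t/20\},\qquad T_t=10^{-9}\,8^{-t}q_t^3\,d\kappa.$$
Since $q_{t+1}^3=16q_t^4$, we have $T_{t+1}=2q_tT_t$. Let $J$ be the first index with $T_J\le d/500$. Then $J=O(\log\log d)$, and $J\ge1$ for large $d$.

We check the hypotheses of Lemma D.1 for $t<J$.

- Since $\kappa\le d$, we have $k_t\ge2^{-t}q_t^2\kappa/320$. This gives $T_t\le\beta_tq_tm_tk_t/200$.
- Since $T_t>d/500$, we have $q_t\ge2^t\kappa^{-1/3}$. Hence $2^t\le\kappa^{1/3}$ and $q_t^2m_t\ge2^td^{1/3}/16$. This gives $k_t\ge C_0(\log m_t+1/\beta_t)$ for large $d$.
- The same bound gives $q_tT_t\ge d^{2/3}/500$, so the Chernoff term is at most $\beta_t$.

Let the chain consist of $h'$ locks of type $0$, then one lock of each type $0,1,\dots,J-1$, and then the menu. Since $h\ge C\log\log d$, we have $h'\ge h/2$.

Except with probability $\sum_t2\beta_t\le0.04$, the last $J$ locks are all secure. Except with probability $0.01$, success requires more than $T_J$ visits to the menu. On these events, success requires more than $T_0$ visits to the first of the last $J$ locks, and hence to each of the $h'$ locks before it.

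By Markov's inequality, at least half of those $h'$ locks are secure, except with probability $0.04$. Since $2q_0=1/16$, each secure one sends at least $T_0/2$ live episodes to the sink. An episode enters the sink only once, so success requires at least
$$hT_0/8=\Omega(d\kappa h)$$
live episodes.

Covering also requires more than $d/(8\gamma^2)$ live episodes, and conditioning requires at least $N$. Taking $n_*$ to be the larger of the two requirements completes the proof. ∎
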